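\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\EP}{\mathbb{E}^{\mathbb{P}}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\cu}{\underline{c}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{Bullets, barbells and ladders:\\ optimal one-time purchase of fixed-term securities of all maturities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an investor in a Black--Scholes market who can buy fixed-term deposits of every maturity at time zero, can neither sell them nor borrow against them, and has lower bounds on consumption and terminal wealth. We solve the problem in semi-closed form for riskless deposits whose price relative to the liquid bond is nonincreasing in maturity, and for utility functions satisfying a polynomial growth condition. All investors share one shadow pricing kernel: the liquid kernel reflected at a deterministic barrier, which solves an inverse first-passage problem. If relative prices decrease strictly, the optimal ladder is unique and uses every range of maturities, even when only terminal wealth matters. For power or logarithmic utility of terminal wealth, a constant illiquidity premium and no lower bounds, we also allow a spanned lognormal fixed-term asset and find the long-horizon distribution of capital over maturities. It is concentrated at the short end, at the long end, or at both ends with explicit weights, except at critical parameters, where it is uniform or follows the arcsine law. In the two-ended regime, the value of the intermediate maturities grows as an explicit power of the horizon.
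\end{abstract}

\section{Introduction}\label{sec:intro}

\textbf{Motivation.} \citet{Hav} studies an investor who consumes, trades liquid assets, and buys a fixed-term security at time zero. The security pays more than its liquid equivalent, but liquid wealth must stay nonnegative. It matures at the end of the horizon, so it cannot finance consumption, and the problem splits into a consumption part and a terminal-wealth part.

Banks, however, quote deposits for many terms, and savers routinely spread their money over them. Once several maturities are available, the splitting fails. Money placed in a longer deposit earns the illiquidity premium for longer, but it reaches the stock market later. The solvency constraint may bind at any date, and the purchase becomes an infinite-dimensional decision.

\textbf{Goal.} We keep the rule that fixed-term securities are bought only at time zero, and ask:
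\begin{enumerate}
\item How much should be invested in each maturity?
\item What shape does the optimal purchase take, and what are the intermediate maturities worth?
\end{enumerate}

\textbf{Literature overview.} The related work falls into three groups.

\textit{Portfolio optimization with fixed-term assets.} \citet{DS} introduce the model with one security maturing at the horizon. They solve it for a fixed position and then optimize over that position. \citet{Chen} treat loss aversion, and \citet{Hav} adds consumption and the lower bounds of \citet{LN}. The related choice among deferred annuities is studied in life-cycle models such as \citet{DMS}.

\textit{Borrowing constraints.} For a given income stream, \citet{HP} and \citet{EJ} handle the constraint of nonnegative wealth by multiplying the pricing kernel by a decreasing process. We use this device. Running extrema of the kind that appear below are also familiar from \citet{BE}. The closest general result is that of \citet{MS}, who treat a deterministic profile of income units as an argument of the value function and obtain duality and marginal prices in semimartingale markets. In these works the income is given, and the multiplier depends on preferences. We are not aware of an earlier solution of the problem in which the profile is bought at quoted prices.

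\textit{Inverse first passage and fronts.} \citet{Anu} constructs a barrier whose first-passage time has a prescribed law. \citet{EkJ} prove uniqueness and represent the surviving mass through a backward Brownian motion. Their Theorems 2.6 and 2.7 are a probabilistic relative of the cost identity in Proposition \ref{prop:rep}. For an exponential law, the barrier is a front of Fisher--KPP type \citep{BBP}. Its position, including the logarithmic delay of \citet{Bra}, was predicted by \citet{BBD} and established by \citet{BPT}. Our Lemmas \ref{lem:barrier} and \ref{lem:front} are versions of these known results. We prove them to have exactly the form that we need.

\textbf{Contribution.} First, we solve the problem for riskless deposits with any nonincreasing relative price curve, general utility functions of polynomial growth, and both lower bounds (Proposition \ref{prop:main}). The shadow pricing kernel does not depend on preferences, capital or lower bounds. The optimal ladder is given by an expectation, with no search over positions. If the price curve decreases strictly, the ladder is unique and charges every interval of maturities.

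Second, we consider power or logarithmic utility of terminal wealth, a constant premium and no lower bounds. Here the fixed-term asset may be a geometric Brownian motion driven by the same noise as the stock. We find the limiting distribution of capital over maturities as the horizon $T$ grows (Proposition \ref{prop:shape}). For relative risk aversion above one, there is an open range of premia in which the limit is a barbell with explicit weights. In that range, an investor confined to the single maturity $T$ needs more capital by a factor that grows as an explicit power of $T$ (Corollary \ref{cor:value}).

\textbf{Paper structure.} Section \ref{sec:frame} states the problem, and Section \ref{sec:method} solves it. Section \ref{sec:power} treats power utility. Section \ref{sec:ext} discusses extensions, and Section \ref{sec:concl} concludes. The proofs are in Appendices \ref{app:A} and \ref{app:B}.

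\section{Portfolio optimization framework}\label{sec:frame}

Let $W$ be a Wiener process under $\Prob$, with augmented filtration $(\mathcal F(t))_{t\in[0,T]}$. The liquid assets are a bank account $S_0(t)=e^{rt}$ and a stock with $dS_1=S_1(\mu\,dt+\sigma\,dW)$, where $\sigma>0$. We assume $\gamma:=(\mu-r)/\sigma\neq0$. The risk-neutral measure $\Q$ has density process
\[
Z(t)=\exp\bigl(-\gamma W(t)-\gamma^2t/2\bigr),
\]
and $W^{\Q}(t)=W(t)+\gamma t$ is a $\Q$-Wiener process. \emph{All amounts of money are measured in units of $S_0$.}

A deposit that pays one unit at time $t$ costs $q(t)$ at time zero. We assume that $q:[0,T]\to(0,1]$ is nonincreasing and right-continuous, with $q(0)=1$. A \emph{ladder} is a deterministic finite nonnegative measure $\psi$ on $[0,T]$, where $\psi(A)$ is the amount maturing at dates in $A$. The atom $\psi(\{0\})$ is the initial liquid capital. An investor with capital $v_0$ chooses a ladder with
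\begin{equation}\label{eq:cost}
\int_{[0,T]}q\,d\psi=v_0 .
\end{equation}

A finite menu of maturities $t_1<\dots<t_n$ corresponds to a step function $q$, since a payment between two maturities is obtained by leaving the earlier one in the bank. The deterministic case of \citet{Hav}, with deposit rate $\mu_F\geq r$, has $q=1$ on $[0,T)$ and $q(T)=e^{-(\mu_F-r)T}$.

To treat consumption and terminal wealth together, let $\nu$ be Lebesgue measure on $[0,T]$ plus the unit mass $\delta_T$. For an investor who does not consume, let $\nu=\delta_T$. We write $c(t)$ for the consumption rate when $t<T$, and $c(T)$ for terminal wealth. If the amount $\theta(t)$ is held in the stock, liquid wealth is
\begin{equation}\label{eq:X}
X(t)=\psi([0,t])+M(t)-\int_{[0,t)}c\,d\nu,\qquad M(t)=\int_0^t\theta\sigma\,dW^{\Q}.
\end{equation}
Let $\cu:[0,T]\to[0,\infty)$ be bounded and measurable. The value $\cu(T)$ is the lower bound on terminal wealth. A strategy $(\theta,\psi,c)$ is \emph{admissible} if \eqref{eq:cost} holds, $\theta$ and $c$ are progressively measurable, and almost surely
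\[
\int_0^T\theta^2\,dt<\infty,\qquad X\geq0\ \text{ and }\ c\geq\cu\ \text{ on }[0,T],\qquad c(T)=X(T).
\]

Preferences are given by a measurable function $U(t,x)$. In $x>0$ it is strictly increasing, strictly concave and continuously differentiable, and it satisfies the Inada conditions. We define $U(t,0)$ as a limit, and put
\[
I(t,y)=\max\bigl\{\cu(t),\,U'(t,\cdot)^{-1}(y)\bigr\},\qquad I(t,\infty)=\cu(t).
\]
We assume that there are constants $K,k>0$ with
\begin{equation}\label{eq:growth}
I(t,y)\leq K(1+y^{-k}),\qquad |U(t,I(t,y))|\leq K(y^k+y^{-k})
\end{equation}
for all $t$ and $y$. This holds for power and logarithmic utility. The investor solves
\begin{equation}\label{OP}\tag{$P$}
\max\ \EP\int_{[0,T]}U(t,c(t))\,\nu(dt)\quad\text{over admissible }(\theta,\psi,c),
\end{equation}
where the objective is $-\infty$ if the negative part of the integrand is not integrable.

\section{Methodology for deriving the optimal ladder}\label{sec:method}

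We first construct a pricing kernel that reproduces all deposit prices. We then show that every plan that decreases in this kernel can be financed at exactly its price. After that, the usual martingale approach applies.

\subsection{The shadow pricing kernel}

A \emph{barrier} is a lower semicontinuous function $b:[0,T]\to(0,\infty]$ with $b(0)=1$. For $0\le s\leq t\le T$ define
\begin{equation}\label{eq:Y}
D(t)=\min_{u\in[0,t]}\frac{b(u)}{Z(u)},\qquad Y(t)=Z(t)D(t),\qquad Y^s(t)=Z(t)\min_{u\in[s,t]}\frac{b(u)}{Z(u)}.
\end{equation}
Thus $Y$ is $Z$ reflected downwards at $b$, and $Y^s$ is the same process restarted on the barrier at time $s$. We have $Y=Y^0\leq Y^s$, and $Y^s$ is independent of $\mathcal F(s)$.

\begin{lemma}[Calibration]\label{lem:barrier}
There is a barrier $b\geq q$ such that
\begin{equation}\label{eq:calib}
\EP[Y(t)]=\EQ[D(t)]=q(t)\qquad\text{for all }t\in[0,T].
\end{equation}
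\end{lemma}

Equation \eqref{eq:calib} is an inverse first-passage problem. If $\xi_0$ is an independent standard exponential variable, it says that the first time at which $e^{-\xi_0}Z\geq b$ has survival function $q$ under $\Q$. We fix such a barrier. It depends only on $q$ and $\gamma$.

\begin{lemma}[Budget inequality]\label{lem:budget}
Every admissible strategy satisfies $\EP\int Yc\,d\nu\leq\int q\,d\psi$.
\end{lemma}

\subsection{Financing a plan with deposits and liquid trading}

\begin{proposition}[Replication]\label{prop:rep}
Let $g:[0,T]\times(0,\infty]\to[0,\infty)$ be measurable, and continuous and nonincreasing in its second argument, with $g(t,y)\leq K(1+y^{-k})$ for some $K,k>0$. Put $c(t)=g(t,Y(t))$. Then:
\begin{enumerate}
\item[(i)] there is a ladder $\psi$ with
\begin{equation}\label{eq:Psi}
\psi([s,T])=\EQ\int_{[s,T]}g(t,Y^s(t))\,\nu(dt),\qquad s\in[0,T];
\end{equation}
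\item[(ii)] there is a stock position $\theta$ for which \eqref{eq:X} satisfies $X\geq0$ and $X(T)=c(T)$, and
\begin{equation}\label{eq:Xrep}
X(s)=\psi(\{s\})+\EQ\Bigl[\int_{[s,T]}\bigl(g(t,Y(t))-g(t,Y^s(t))\bigr)\nu(dt)\Bigm|\mathcal F(s)\Bigr];
\end{equation}
\item[(iii)] the ladder costs $\int q\,d\psi=\EP\int Yc\,d\nu$.
\end{enumerate}
\end{proposition}

In words, the amount locked up until time $s$ or later is the liquid-market value of the plan of an investor who starts on the barrier at time $s$.

\subsection{Solution to the main problem}

\begin{proposition}[Solution to \eqref{OP}]\label{prop:main}
Admissible strategies exist if and only if $v_0\geq v^{\min}:=\int q\,\cu\,d\nu$. If $v_0>v^{\min}$, then:
\begin{enumerate}
\item[(i)] the optimal consumption and terminal wealth are unique up to null sets and are given by
\[
c^*(t)=I(t,\lambda^*Y(t)),
\]
where $\lambda^*>0$ is the unique solution of $\EP\int Y(t)I(t,\lambda Y(t))\,\nu(dt)=v_0$;
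\item[(ii)] an optimal ladder $\psi^*$ and the corresponding liquid wealth are given by \eqref{eq:Psi} and \eqref{eq:Xrep} with $g(t,y)=I(t,\lambda^*y)$;
\item[(iii)] if $q$ is strictly decreasing, then $\psi^*$ is the only optimal ladder, and it gives positive mass to every nonempty open subinterval of $[0,T]$.
\end{enumerate}
\end{proposition}

Part (iii) includes the case $\nu=\delta_T$. An investor who spends nothing before $T$ still buys all the earlier maturities, because they refill the liquid account after losses in the stock market.

\medskip
\textbf{Remark.} For a finite menu one may take $b=\infty$ outside $\{0,t_1,\dots,t_n\}$. With $t_0=0$, the remaining values are found one after another from the scalar monotone equations
\[
\EQ\min\{D(t_{j-1}),\,b(t_j)/Z(t_j)\}=q(t_j).
\]
For the single maturity $T$ this gives $Y(T)=\min\{Z(T),b(T)\}$, and terminal wealth takes the form found by \citet{DS} and \citet{Hav}. The minimal capital differs, however, from that in \citet[Lemma 3.5]{Hav}, where an undiscounted floor $\underline V$ is said to require $e^{-rT}\underline V$. That lemma needs correcting when the riskless deposit has $\mu_F>r$, since the deposit alone delivers the floor for $e^{-\mu_FT}\underline V$.

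\section{Explicit results for power utility functions}\label{sec:power}

Throughout this section the investor does not consume and has no lower bounds. The utility of undiscounted terminal wealth $x$ is $x^p/p$ with $p<1$, read as $\log x$ when $p=0$.

\subsection{Reduction of a random fixed-term asset}

As in \citet{Hav}, let $dF=F(\mu_F\,dt+\sigma_F\,dW)$ with $F(0)>0$ and $\sigma_F\geq0$. For each $t\leq T$, a security that pays $F(t)$ at time $t$ can be bought at time zero for $F(0)$. Define
\begin{equation}\label{eq:par}
\alpha=\mu_F-r-\gamma\sigma_F,\qquad \hat\gamma=\gamma-(1-p)\sigma_F,\qquad a=\frac1{1-p},\qquad \kappa=\frac{\sqrt{2\alpha}}{|\hat\gamma|}.
\end{equation}
We assume that the illiquidity premium $\alpha$ is positive and that $\hat\gamma\neq0$. (If $\hat\gamma=0$, then $F$ already has the volatility of the Merton portfolio.)

\begin{lemma}[Change of num\'eraire]\label{lem:num}
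When money is measured in units of $e^{-\alpha t}F(t)/F(0)$, this problem becomes \eqref{OP} with $\nu=\delta_T$, $\cu=0$, the same utility function, $q(t)=e^{-\alpha t}$, and market price of risk $\hat\gamma$.
\end{lemma}

We work with the transformed problem and choose the unit of time so that $|\hat\gamma|=1$. Then $\alpha=\kappa^2/2$ and $Z(t)=e^{t/2-B(t)}$ for a $\Q$-Wiener process $B$. We write $P$ and $E$ for probabilities and expectations involving a Wiener process $B$ and an independent standard exponential variable $\xi_0$. With $L(t)=t/2-\log b(t)$, equation \eqref{eq:calib} reads
\begin{equation}\label{eq:ifp}
P\bigl(\xi_0+B(s)>L(s)\text{ for all }s\leq t\bigr)=e^{-\alpha t}.
\end{equation}

\begin{lemma}[Position of the barrier]\label{lem:front}
Equation \eqref{eq:ifp} has a continuous convex solution $L$ on $[0,\infty)$ with $L(0)=0$. Let $\beta=\kappa$ if $\kappa\leq1$, and $\beta=(1+\kappa^2)/2$ if $\kappa>1$. The lag $\ell(t)=\beta t-L(t)$ is nondecreasing and concave, and as $t\to\infty$,
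\[
\ell(t)=o(1)+\begin{cases}\frac{3}{2\kappa}\log t+C_\kappa,&\kappa<1,\\[2pt] \frac12\log(\pi t/2),&\kappa=1,\\[2pt] -\log(1-\kappa^{-2}),&\kappa>1,\end{cases}
\]
where $C_\kappa$ is a constant.
\end{lemma}

The optimal ladder is a mixture of first-passage laws for the same barrier, read backwards from $T$.

\begin{corollary}[Optimal ladder]\label{cor:ladder}
Let $\rho_x=\inf\{v\in[0,T]:B(v)\geq x+L(T)-L(T-v)\}$. Then:
\begin{enumerate}
\item[(i)] for a constant $C$ determined by \eqref{eq:cost},
\[
\psi^*([s,T])=C\Bigl(1+\int_0^\infty ae^{ax}P(\rho_x\leq T-s)\,dx\Bigr),\qquad s\in[0,T];
\]
\item[(ii)] if $\sigma_F=0$, then for every $s\le T$ the share of capital invested in maturities in $[s,T]$ is nondecreasing in the relative risk aversion $1-p$.
\end{enumerate}
\end{corollary}

\subsection{Shape of the ladder at long horizons}

The distribution of initial capital over relative maturities is the probability measure
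\[
\Pi_T(A)=\frac1{v_0}\int_{[0,T]}\mathbf 1_A(s/T)\,q(s)\,\psi^*(ds),\qquad A\subset[0,1].
\]

\begin{proposition}[Limiting shapes]\label{prop:shape}
As $T\to\infty$, the measures $\Pi_T$ converge weakly.
\begin{enumerate}
\item[(i)] If $p<0$, the limit is $(1-w)\delta_0+w\delta_1$, where
\[
w=\begin{cases}0,&\kappa\leq a,\\[2pt] \dfrac{\kappa-a}{\kappa(1-a)},&a<\kappa<1,\\[8pt] 1,&\kappa\geq1.\end{cases}
\]
\item[(ii)] If $0\leq p<1$, the limit is $\delta_0$ for $\kappa^2<a$ and $\delta_1$ for $\kappa^2>a$.
\item[(iii)] If $0<p<1$ and $\kappa^2=a$, the limit is the uniform law on $[0,1]$.
\item[(iv)] If $p=0$ and $\kappa=1$, the limit is the arcsine law, with density $1/(\pi\sqrt{u(1-u)})$.
\end{enumerate}
\end{proposition}

In the original parameters, the barbell occurs exactly when
\[
\frac{\hat\gamma^2}{2(1-p)^2}<\alpha<\frac{\hat\gamma^2}{2}.
\]
The evenly spread ladder appears only on the critical curve $\alpha=\hat\gamma^2/(2(1-p))$ with $0<p<1$.

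\subsection{Value of the intermediate maturities}

Consider an investor with the same preferences who can buy only the security maturing at $T$. Let $G_T\geq1$ be the factor by which this investor's capital must be multiplied to match the expected utility attainable with all maturities.

\begin{corollary}[Comparison with a single maturity]\label{cor:value}
Let $p<0$ and $T\to\infty$.
\begin{enumerate}
\item[(i)] If $a<\kappa<1$, then $G_T\sim C\,T^{1/(|p|\kappa)}$ for some $C\in(0,\infty)$. Moreover, the optimal share of illiquid wealth of the restricted investor converges to $w$.
\item[(ii)] If $\kappa<a$ or $\kappa>1$, then $G_T$ stays bounded.
\end{enumerate}
\end{corollary}

In the barbell regime the two investors thus put asymptotically the same share at the long end, yet the gap between them grows without bound. The exponent comes from the difference between Bramson's coefficient $3/2$ for the full menu and the coefficient $1/2$ for one maturity.

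\medskip
\textbf{Remark.} The base case of \citet{Hav} has $r=3\%$, $\mu=8\%$, $\mu_F=10\%$, $\sigma=\sigma_F=25\%$, and $p=-1$ for terminal wealth. Without consumption and lower bounds, these values give $\kappa=2/3$ and $a=1/2$. They lie in the barbell regime, with $w=1/2$ and $G_T\sim CT^{3/2}$. The time unit $\hat\gamma^{-2}$ is about eleven years here, so the limits should not be used as approximations at short horizons. Corollary \ref{cor:ladder} holds at every horizon.

\section{Potential extensions}\label{sec:ext}

The proofs in Appendix \ref{app:A} use the liquid market only through its completeness and the law of $Z$. They therefore carry over to a complete market with several stocks and constant coefficients.

Problem \eqref{OP} also describes a retiree without a bequest motive who buys fairly priced deferred life annuities once, when mortality is independent of the market. Then $q(t)$ is the probability of surviving to time $t$, and $U(t,\cdot)$ carries the factor $q(t)$. The barrier solves the inverse first-passage problem for the lifetime distribution.

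We do not treat a random $F$ together with lower bounds or general utility functions, since Lemma \ref{lem:num} relies on homogeneity. Nor do we treat a stochastic market price of risk, under which $Y^s$ need not be independent of $\mathcal F(s)$.

\section{Conclusion}\label{sec:concl}

For the investors considered here, a menu of riskless fixed-term deposits on sale at time zero acts like a complete market with a reflected pricing kernel. Read forwards, the reflecting barrier reproduces the deposit prices. Read backwards, it gives the optimal purchases. For power utility of terminal wealth and a constant premium, the barrier is a Fisher--KPP front, whose speed and delay determine the long-horizon shape and value of the ladder.

\appendix

\section{Proofs for Section \ref{sec:method}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:barrier}]
We follow the discretization idea of \citet{Anu}. We construct $b$ on $[0,\infty)$, extending $q$ by the constant $q(T)$ unless it is already defined there.

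Let $b_n=\infty$ off the grid $2^{-n}\mathbb N_0$, let $b_n(0)=1$, and define $D_n$ from $b_n$ as in \eqref{eq:Y}. Suppose that \eqref{eq:calib} holds for $D_n$ at the grid points before the grid point $t$. The map
\[
z\mapsto\EQ\min\{D_n(t-2^{-n}),\,z/Z(t)\}
\]
is continuous on $(0,\infty]$ and increases from $0$ to $q(t-2^{-n})\ge q(t)$. Choose $b_n(t)$ so that its value is $q(t)$. Since $\EQ[1/Z(t)]=1$, we have $b_n\geq q$.

By compactness of $\Gamma$-convergence \citep[Chapter 8]{DM}, there is a lower semicontinuous $b$ such that, along a subsequence:
\begin{enumerate}
\item[(a)] $\liminf b_n(t_n)\geq b(t)$ whenever $t_n\to t$;
\item[(b)] for every $t$ there are $t_n\to t$ with $b_n(t_n)\to b(t)$.
\end{enumerate}
By (b) and the right-continuity of $q$, we have $b\geq q$. Since $Z$ is continuous, (a) gives $D(t)\leq\liminf D_n(t)$, and (b) gives $\limsup D_n(t')\leq D(t)$ for $t'>t$. As $0\leq D_n\leq1$, Fatou's lemma yields $q(t')\leq\EQ D(t)\leq q(t)$ for dyadic $t<t'$. Hence \eqref{eq:calib} holds at dyadic times, and in particular $b(0)=1$. Lower semicontinuity of $b$ makes $D$ right-continuous, so \eqref{eq:calib} holds at all times.
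\end{proof}

Since $q(T)Z(t)/\max_{[0,T]}Z\leq Y(t)\leq Z(t)$, the variables $\sup_{[0,T]} Y$ and $\sup_{[0,T]} 1/Y$ have moments of all orders under $\Prob$ and $\Q$. This justifies the dominated convergence used below.

\begin{proof}[Proof of Lemma \ref{lem:budget}]
For $u\in(0,1)$ define the stopping time $\tau_u=\inf\{t\in[0,T]:D(t)\leq u\}$, with $\inf\emptyset=\infty$. Since $D$ is right-continuous and nonincreasing, $\tau_u>0$ and
\[
J_u:=\{t\in[0,T]:t<\tau_u\}=\{t\in[0,T]:D(t)>u\}.
\]
Thus $\int_0^1\mathbf 1_{J_u}(t)\,du=D(t)$. Put
\[
R_u=\psi(J_u)+M(\tau_u\wedge T)-\int_{J_u}c\,d\nu .
\]
On $\{\tau_u\leq T\}$ we have $R_u=X(\tau_u-)\geq0$. On $\{\tau_u=\infty\}$ we have $R_u=X(T)-c(T)=0$. The $\Q$-local martingale $M$ is bounded below by $-\psi([0,T])$, so it is a supermartingale and $\EQ M(\tau_u\wedge T)\leq0$. Taking expectations, integrating over $u$ and using \eqref{eq:calib}, we obtain
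\begin{equation}\label{eq:gap}
\int q\,d\psi-\EP\int Yc\,d\nu=\int_0^1\bigl(\EQ R_u-\EQ M(\tau_u\wedge T)\bigr)\,du\geq0 .
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rep}]
\textit{(i)} Let $\Psi(s)$ be the right-hand side of \eqref{eq:Psi}. The map $s\mapsto Y^s(t)$ is nondecreasing, and it is left-continuous because $b/Z$ is lower semicontinuous. Hence $\Psi$ is finite, nonnegative, nonincreasing and left-continuous. It is therefore the tail function of a finite measure.

\textit{(ii)} We have $\Psi(0)=\EQ\int c\,d\nu$. By martingale representation, there is $\theta$ with
\[
M(s)=\EQ\Bigl[\int c\,d\nu\Bigm|\mathcal F(s)\Bigr]-\Psi(0).
\]
Inserting this in \eqref{eq:X} gives $X(T)=c(T)$ and
\[
X(s)=\psi(\{s\})+\EQ\Bigl[\int_{[s,T]}c\,d\nu\Bigm|\mathcal F(s)\Bigr]-\Psi(s).
\]
Because $Y^s$ is independent of $\mathcal F(s)$, this is \eqref{eq:Xrep}. Because $Y\leq Y^s$, it follows that $X(s)\geq0$ almost surely for each $s$. Right-continuity of $X$ gives this for all $s$ simultaneously.

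\textit{(iii)} Let $\tau_u\leq t\leq T$. Then $D(t)\leq u$, whereas $b/Z>u$ on $[0,\tau_u)$. The minimum defining $D(t)$ is therefore attained in $[\tau_u,t]$, so $Y(t)=Y^{\tau_u}(t)$. The strong Markov property of $W^{\Q}$ gives
\[
\EQ\int_{[0,T]\setminus J_u}c\,d\nu=\EQ\bigl[\Psi(\tau_u)\mathbf 1_{\{\tau_u\leq T\}}\bigr]=\EQ\,\psi([0,T]\setminus J_u).
\]
Subtracting this from $\EQ\int c\,d\nu=\psi([0,T])$ yields $\EQ\int_{J_u}c\,d\nu=\EQ\psi(J_u)$. Integration over $u$ proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
By Lemma \ref{lem:budget} and \eqref{eq:calib}, admissibility requires $v_0\geq v^{\min}$. Conversely, if $v_0\geq v^{\min}$, the ladder $\cu\,d\nu+(v_0-v^{\min})\delta_0$ with $\theta=0$ and minimal consumption is admissible.

\textit{Step 1: optimality.} The map $\lambda\mapsto\EP\int YI(t,\lambda Y)\,d\nu$ is continuous. It tends to $\infty$ as $\lambda\downarrow0$ and to $v^{\min}$ as $\lambda\uparrow\infty$. It is strictly decreasing because $Y(T)\le Z(T)$ takes arbitrarily small values. So $\lambda^*$ exists and is unique. By Proposition \ref{prop:rep}, $c^*$ is part of an admissible strategy, and its expected utility is finite by \eqref{eq:growth}. For every $x\geq\cu(t)$,
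\[
U(t,x)\leq U(t,c^*(t))+\lambda^*Y(t)\,(x-c^*(t)),
\]
with equality only if $x=c^*(t)$. Insert any admissible plan, integrate and apply Lemma \ref{lem:budget}. This proves (i) and (ii).

\textit{Step 2: uniqueness of the ladder.} Any optimal strategy $(\theta,\psi,c^*)$ has equality in \eqref{eq:gap}. For almost every $u$, therefore, $R_u=0$ almost surely and $\EQ M(\tau_u\wedge T)=0$. For such $u$,
\[
-\psi([0,T])\leq M(\tau_u\wedge T)\leq\int c^*d\nu .
\]
As $D(T)>0$, we have $\tau_u=\infty$ for small $u$, and dominated convergence gives $\EQ M(T)=0$. So $M$ is a martingale with terminal value $\int c^*d\nu-\psi([0,T])$. Both $M$ and $\psi([0,T])$ are thus determined by $c^*$.

Comparing $R_u=0$ for $\psi$ and for $\psi^*$, we obtain $\psi([0,\tau_u))=\psi^*([0,\tau_u))$ on $\{\tau_u\leq T\}$, almost everywhere for $du\otimes\Q$. Under that measure $\tau_u$ has survival function $q$. If $q$ is strictly decreasing, the left-continuous functions $\psi([0,\cdot))$ and $\psi^*([0,\cdot))$ agree on a dense set. The total masses also agree, so $\psi=\psi^*$.

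\textit{Step 3: support.} Let $q$ be strictly decreasing and $0\le s_1<s_2\le T$. Some $s\in(s_1,s_2)$ has $b(s)<\infty$, since otherwise $D$, and hence $q$, would be constant on that interval. By \eqref{eq:Psi},
\[
\psi^*([s,s_2))\geq\EQ\bigl[I(T,\lambda^*Y^s(T))-I(T,\lambda^*Y^{s_2}(T))\bigr],
\]
and the integrand is nonnegative. Moreover,
\[
Y^s(T)\leq b(s)\cdot\frac{Z(s_2)}{Z(s)}\cdot\frac{Z(T)}{Z(s_2)} .
\]
The middle factor can be arbitrarily small and is independent of the pair $(Z(T)/Z(s_2),Y^{s_2}(T))$. Since $I(T,0+)=\infty$, the integrand is positive with positive probability.
\end{proof}

\section{Proofs for Section \ref{sec:power}}\label{app:B}

We write $\varphi_t$ for the centered normal density with variance $t$. The letter $C$ denotes a positive constant that may change from line to line.

\begin{proof}[Proof of Lemma \ref{lem:num}]
The process $N(t)=e^{-\alpha t}F(t)/F(0)$ has drift $r+\gamma\sigma_F$ and volatility $\sigma_F$, so it is the value of a self-financing liquid portfolio. By It\^o's formula, liquid wealth in units of $N$ has the form \eqref{eq:X}, where $M$ is an arbitrary stochastic integral with respect to $W(t)+(\gamma-\sigma_F)t$. One unit of $N$ delivered at time $t$ costs $e^{-\alpha t}$.

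Let $\hat\Prob$ have density $N(T)^p/\EP[N(T)^p]$ with respect to $\Prob$. Up to a positive factor, or an additive constant if $p=0$, the objective is the $\hat\Prob$-expected utility of terminal wealth in units of $N$. The process $\hat W(t)=W(t)-p\sigma_Ft$ is a $\hat\Prob$-Wiener process, and $W(t)+(\gamma-\sigma_F)t=\hat W(t)+\hat\gamma t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:front}]
Let $L$ be the solution on $[0,\infty)$ constructed in the proof of Lemma \ref{lem:barrier}, and put $\xi=\xi_0+B$.

\textit{Step 1: convexity.} We use the classical steepness comparison of Kolmogorov, Petrovskii and Piskunov. Fix a mesh $h=2^{-n}$ and let $L_j=jh/2-\log b_n(jh)$, which is finite. Put
\[
u_j(x)=e^{\alpha jh}P\bigl(\xi(ih)>L_i\text{ for all }i\leq j,\ \xi(jh)>x\bigr).
\]
Then $u_0(x)=\min\{1,e^{-x}\}$ and $\{u_j=1\}=(-\infty,L_j]$. Also $u_{j+1}=Su_j$, where $Sf=\min\{1,e^{\alpha h}\varphi_h*f\}$.

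Write $f\prec g$ if, for all $z$ and all $x<x'$, the inequality $g(x+z)>f(x)$ implies $g(x'+z)\geq f(x')$. Multiplication by a positive constant and truncation at $1$ preserve this relation. So does convolution with $\varphi_h$. Indeed, the function $k=g(\cdot+z)-f$ either has one sign, or is nonpositive to the left of some $x_0$ and nonnegative to its right. In the latter case $(\varphi_h*k)(x)/\varphi_h(x-x_0)$ is nondecreasing in $x$. Hence $S$ preserves $\prec$.

The function $e^xu_0(x)$ is nondecreasing, and therefore so is $e^xu_1(x)$. If $u_1(x+z)>u_0(x)$, then $x>0$ and $e^xu_1(x+z)>1$, and this inequality persists for larger $x$. Thus $u_0\prec u_1$, and by induction $u_j\prec u_{j+1}$.

Let $z<L_{j+1}-L_j$ and $x=L_{j+1}-z$. Then $u_{j+1}(x+z)=1>u_j(x)$. So $u_{j+1}(\cdot+z)\geq u_j$ to the right of $x$, and trivially also to its left. Applying $S$ gives $u_{j+2}(\cdot+z)\geq u_{j+1}$, whence $L_{j+2}\geq L_{j+1}+z$. The sequence $(L_j)$ is therefore convex.

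To pass to the limit in the convexity inequality for three times, use property (b) at the middle time and property (a) at grid approximations of the outer times. Thus $L:[0,\infty)\to[-\infty,\infty)$ is convex, with $L(0)=0$. If $L(0+)<0$, then for some $\eps>0$ and all small $t$,
\[
1-e^{-\alpha t}\leq P\bigl(\min\nolimits_{[0,t]}B\leq-\eps\bigr)=o(t),
\]
which is false. So $L(0+)=0$, and $L$ is finite and continuous.

\textit{Step 2: speed.} The time $\zeta=\inf\{t:\xi(t)\leq L(t)\}$ is exponential with rate $\alpha$, and $\xi(\zeta)=L(\zeta)$. For $\eta<1$, let $P^\eta$ be the law under which $\xi_0$ is exponential with rate $1-\eta$ and $B$ has drift $\eta$. Its density process is $(1-\eta)e^{\eta\xi(t)-\eta^2t/2}$. Hence
\begin{equation}\label{eq:tilt}
P^\eta(\zeta\in dt)=(1-\eta)\,\alpha\,e^{\eta L(t)-(\kappa^2+\eta^2)t/2}\,dt .
\end{equation}
By convexity, $L(t)/t$ increases to a limit $\bar\beta$. We have $\bar\beta\geq0$ because $P(\zeta<\infty)=1$. Also $P^\eta(\zeta<\infty)=1$ whenever $\eta<\min\{1,\bar\beta\}$. Integrability of \eqref{eq:tilt} gives
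\[
\bar\beta\leq\inf_{0<\eta<1}\frac{\kappa^2+\eta^2}{2\eta}=\beta .
\]
If $\bar\beta<\beta$, then $\alpha\int_0^\infty e^{\eta L(t)-(\kappa^2+\eta^2)t/2}dt$ is analytic in $\eta$ on a neighborhood of $(-\infty,1]$. This is impossible, since it equals $1/(1-\eta)$ for $\eta<0$. So $\bar\beta=\beta$, and $\ell$ is concave, nondecreasing and $o(t)$. Define
\begin{equation}\label{eq:omega}
\omega(\eta)=\frac{\kappa^2+\eta^2}2-\beta\eta=\begin{cases}(\kappa-\eta)^2/2,&\kappa\leq1,\\ (1-\eta)(\kappa^2-\eta)/2,&\kappa>1.\end{cases}
\end{equation}
Integrating \eqref{eq:tilt} gives a form of the identity of \citet{BBD}:
\begin{equation}\label{eq:wald}
\alpha\int_0^\infty e^{-\omega(\eta)t-\eta\ell(t)}\,dt=\frac1{1-\eta},\qquad\eta<\min\{1,\kappa\}.
\end{equation}
If $\kappa>1$, multiply \eqref{eq:wald} by $\omega(\eta)$ and let $\eta\uparrow1$. This gives $e^{-\ell(\infty)}=1-\kappa^{-2}$.

\textit{Step 3: the lag for $\kappa\leq1$.} For large $t$, the slope $k=L(t)/t$ lies in $(0,\kappa]$, and $L(s)\leq ks$ on $[0,t]$. Restricting to $\{\xi_0>1\}$ and using Girsanov's theorem and the reflection principle, we get
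\[
e^{-\kappa^2t/2}\geq e^{-1-k^2t/2}P\bigl(\min\nolimits_{[0,t]}B>-1,\ B(t)\leq0\bigr)\geq Ct^{-3/2}e^{-k^2t/2}.
\]
Since $(\kappa^2-k^2)t\geq\kappa\ell(t)$, it follows that $\ell(t)=O(\log t)$.

Let $f=\alpha e^{-\kappa\ell}$, a nonincreasing function. With $\eta=\kappa-\eps$, identity \eqref{eq:wald} becomes
\begin{equation}\label{eq:lap}
\int_0^\infty e^{-\eps^2t/2}f\,dt+\mathcal R(\eps)=\frac1{1-\kappa+\eps},\qquad\mathcal R(\eps)=\int_0^\infty e^{-\eps^2t/2}(e^{\eps\ell}-1)f\,dt .
\end{equation}
The range $t>\eps^{-3}$ contributes $O(\eps^{-2}e^{-1/(2\eps)})$ to $\mathcal R(\eps)$. On the remaining range $\eps\ell=O(\eps\log(1/\eps))$. Hence
\[
0\le\mathcal R(\eps)\leq\frac{C\eps\log(1/\eps)}{1-\kappa+\eps}\qquad\text{for small }\eps.
\]

We use two standard consequences of Karamata's Tauberian theorem and the monotone density theorem \citep[Section 1.7]{BGT}. Let $g\geq0$ be nonincreasing and $A>0$. If $\int_0^\infty e^{-\lambda t}g\,dt\sim A\lambda^{-1/2}$ as $\lambda\downarrow0$, then $g(t)\sim A(\pi t)^{-1/2}$. If $\int_t^\infty g\sim At^{-1/2}$, then $g(t)\sim\frac A2t^{-3/2}$.

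For $\kappa=1$, \eqref{eq:lap} gives $\int_0^\infty e^{-\lambda t}f\,dt\sim(2\lambda)^{-1/2}$. So $f(t)\sim(2\pi t)^{-1/2}$, which is the claim.

For $\kappa<1$, \eqref{eq:lap} gives $\int_0^\infty f=1/(1-\kappa)$. With $\bar f(t)=\int_t^\infty f$, it can then be written as
\[
\frac{\eps^2}2\int_0^\infty e^{-\eps^2t/2}\bar f\,dt=\frac{\eps}{(1-\kappa)(1-\kappa+\eps)}+\mathcal R(\eps).
\]
The left-hand side is at least $(1-e^{-1/2})\bar f(\eps^{-2})$. So $\bar f(t)=O(t^{-1/2}\log t)$, and therefore $\int_0^\infty\ell f<\infty$. Dominated convergence on $t\leq\eps^{-3}$ now gives $\mathcal R(\eps)/\eps\to\int_0^\infty\ell f$. Hence $\int_0^\infty e^{-\lambda t}\bar f\,dt\sim C\lambda^{-1/2}$. The two Tauberian statements yield $f(t)\sim Ct^{-3/2}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ladder}]
\textit{(i)} Here $I(T,y)=y^{-a}$. By \eqref{eq:Y},
\[
Y^s(T)^{-a}=b(T)^{-a}\exp\Bigl(a\max_{u\in[s,T]}\bigl(B(T)-B(u)-L(T)+L(u)\bigr)\Bigr).
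\]
Reversing time and using $e^{am}=1+\int_0^m ae^{ax}dx$, we obtain
\begin{equation}\label{eq:Phi}
\EQ[Y^s(T)^{-a}]=b(T)^{-a}\Bigl(1+\int_0^\infty ae^{ax}P(\rho_x\leq T-s)\,dx\Bigr).
\end{equation}
Proposition \ref{prop:main} gives (i). Since $q(T-v)=e^{-\alpha T}e^{\alpha v}$, the capital invested in maturity $T-v$ is proportional to the measure
\begin{equation}\label{eq:m}
m_T(dv)=\delta_0(dv)+e^{\alpha v}\int_0^\infty ae^{ax}P(\rho_x\in dv)\,dx,\qquad v\in[0,T].
\end{equation}

\textit{(ii)} If $\sigma_F=0$, neither $L$ nor the unit of time depends on $p$. Fix $v\in(0,T]$ and put
\[
\phi_1(x)=E[e^{\alpha\rho_x};\rho_x\leq v]>0,\qquad\phi_2(x)=E[e^{\alpha\rho_x};v<\rho_x\leq T].
\]
We use the path switching of \citet{KM}. Start two independent Brownian particles at distances $x<x'$ from the reversed barrier. If the farther one reaches the barrier first, the two have met before. Exchanging the paths after their first meeting preserves the joint law and, on this event, exchanges the passage times. Hence $\phi_2(x)\phi_1(x')\leq\phi_1(x)\phi_2(x')$, so $\phi_2/\phi_1$ is nondecreasing.

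With $\chi_a=\delta_0+ae^{ax}dx$, we have
\[
\frac{m_T((v,T])}{m_T([0,v])}=\frac{\int\phi_2\,d\chi_a}{\int\phi_1\,d\chi_a}.
\]
For $a'>a$ the density $d\chi_{a'}/d\chi_a$ is nondecreasing. By Chebyshev's association inequality, the displayed ratio is nondecreasing in $a$. This proves (ii) for $s<T$, and letting $s\uparrow T$ gives the remaining case.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shape}]
The measure $\Pi_T$ is the image of $m_T/|m_T|$ under $v\mapsto1-v/T$, where $|m_T|$ denotes the total mass of \eqref{eq:m}.

\textit{Step 1: total mass.} Proposition \ref{prop:rep}(iii) with $g=y^{-a}$, together with \eqref{eq:Phi}, gives
\begin{equation}\label{eq:A}
A_T:=\EP[Y(T)^{1-a}]=e^{-\alpha T}b(T)^{-a}|m_T| .
\end{equation}
For $a=\kappa=1$ this yields $|m_T|=e^{\ell(T)}\sim\sqrt{\pi T/2}$. For $a<1$, Girsanov's theorem and $D(T)=\exp\min_{[0,T]}(B-L)$ give
\begin{equation}\label{eq:mass}
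A_T=E\bigl[D(T)^{1-a}e^{aB(T)-aT/2}\bigr]=e^{(a^2-a)T/2}P^a(\zeta>T).
\end{equation}
Hence, for $a<1$,
\begin{equation}\label{eq:mass2}
|m_T|=e^{\omega(a)T+a\ell(T)}P^a(\zeta>T).
\end{equation}
If $a<\kappa\leq1$, then $P^a(\zeta<\infty)=1$. By \eqref{eq:tilt} and dominated convergence,
\begin{equation}\label{eq:masslim}
|m_T|=(1-a)\alpha\int_0^\infty e^{-\omega(a)t-a(\ell(T+t)-\ell(T))}\,dt\ \longrightarrow\ \frac{(1-a)\kappa^2}{(\kappa-a)^2}.
\end{equation}

\textit{Step 2: change of drift.} Put $\Delta(v)=\ell(T)-\ell(T-v)\geq0$, so that $L(T)-L(T-v)=\beta v-\Delta(v)$. By Lemma \ref{lem:front}, $\Delta=O(\log T)$ uniformly on $[0,T]$. It stays bounded on $[0,uT]$ for each $u<1$, and it tends to zero uniformly on bounded sets.

For real $\eta$, let $\rho^\eta_x$ be the first time in $[0,T]$ at which $B(v)+(\eta-\beta)v+\Delta(v)$ reaches $x$. Since $B(\rho_x)=x+\beta\rho_x-\Delta(\rho_x)$, Girsanov's theorem turns \eqref{eq:m} into
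\begin{equation}\label{eq:gir}
m_T(dv)=\delta_0(dv)+e^{\omega(\eta)v+\eta\Delta(v)}n^\eta(dv),\qquad n^\eta(dv)=\int_0^\infty ae^{(a-\eta)x}P(\rho_x^\eta\in dv)\,dx .
\end{equation}
For $\eta\geq a$,
\begin{equation}\label{eq:H}
n^\eta([0,v])\leq a\,E\max_{t\leq v}\bigl(B(t)+(\eta-\beta)t+\Delta(t)\bigr),
\end{equation}
with equality if $\eta=a$.

\textit{Step 3: limits.} The following five cases cover all parameters.

\textit{Case 1: $a>\beta$.} Take $\eta=a$. By \eqref{eq:H}, $n^a([0,v])=a(a-\beta)v+O(\log T)$ uniformly in $v$. The weight in \eqref{eq:gir} is $e^{\omega(a)v+O(\log T)}$. So $\Pi_T\to\delta_0$ if $\omega(a)>0$, and $\Pi_T\to\delta_1$ if $\omega(a)<0$.

By \eqref{eq:omega}, $\omega(a)>0$ when $\kappa\leq1$. When $\kappa>1$ we have $a>1$, and $\omega(a)$ has the sign of $a-\kappa^2$. If $a=\kappa^2>1$, the weight $e^{a\Delta}$ is bounded and tends to $1$ uniformly on $[0,uT]$ for each $u<1$. The limit is then uniform.

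\textit{Case 2: $a\leq\beta$ and $\kappa>1$.} Here $a<\kappa^2$. Take $\eta=\beta$, for which $\omega(\beta)=(\kappa^2-\beta^2)/2<0$. We have $\Delta\leq\ell(\infty)<\infty$ and $n^\beta([0,v])\leq a(\sqrt v+\ell(\infty))$. So $m_T([uT,T])\to0$ for every $u>0$, while $|m_T|\geq1$. Hence $\Pi_T\to\delta_1$.

In the remaining cases $a\leq\kappa\leq1$. We take $\eta=\beta=\kappa$, so that $\omega(\eta)=0$.

\textit{Case 3: $a<\kappa\leq1$.} The total mass of $n^\kappa$ is at most $a/(\kappa-a)$. As $\Delta\geq0$, for $K\le T$ we have
\[
n^\kappa([0,K])\geq\int_0^\infty ae^{-(\kappa-a)x}P\bigl(\max\nolimits_{[0,K]}B\geq x\bigr)\,dx .
\]
The right-hand side does not depend on $T$ and tends to $a/(\kappa-a)$ as $K\to\infty$. The weight $e^{\kappa\Delta}$ tends to $1$ on $[0,K]$ and is bounded on $[0,uT]$. For every $u\in(0,1)$, therefore,
\[
m_T([0,uT])\to1+\frac a{\kappa-a}=\frac\kappa{\kappa-a}.
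\]
Dividing by \eqref{eq:masslim} gives $\Pi_T([1-u,1])\to(\kappa-a)/(\kappa(1-a))=w$ for every such $u$. This is the asserted limit, with $w=1$ when $\kappa=1$.

\textit{Case 4: $a=\kappa<1$.} By \eqref{eq:H}, $m_T([0,uT])=O(\sqrt T)$ for every $u<1$. Since $L(t)\leq\kappa t$, we have $P^\kappa(\zeta>T)\geq CT^{-1/2}$. By \eqref{eq:mass2} and Lemma \ref{lem:front}, $|m_T|\geq CT$. Hence $\Pi_T\to\delta_0$.

\textit{Case 5: $a=\kappa=1$.} By \eqref{eq:H}, $n^1([0,v])=\sqrt{2v/\pi}+O(\log T)$. By Lemma \ref{lem:front}, $e^{\Delta(uT)}\to(1-u)^{-1/2}$ locally uniformly on $[0,1)$. Using $|m_T|\sim\sqrt{\pi T/2}$, we obtain
\[
\frac{m_T([0,uT])}{|m_T|}\to\int_0^u\frac{dx}{\pi\sqrt{x(1-x)}},\qquad 0<u<1 .
\]
The arcsine law is symmetric about $1/2$, so it is also the limit of $\Pi_T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:value}]
The restricted investor faces the price curve equal to $1$ on $[0,T)$ and to $e^{-\alpha T}$ at $T$. We mark the corresponding quantities by a tilde. Then $\tilde Y(T)=\min\{Z(T),\tilde b\}$ and $\tilde A_T=\EP[\tilde Y(T)^{1-a}]$. By Proposition \ref{prop:main}, the two optimal expected utilities are $v_0^pA_T^{1-p}/p$ and $v_0^p\tilde A_T^{1-p}/p$. Therefore
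\[
G_T=(\tilde A_T/A_T)^{1/(1-a)} .
\]

\textit{(i)} Write $\tilde b=e^{T/2-\tilde L}$. The calibration equation is $E\min\{1,e^{B(T)-\tilde L}\}=e^{-\kappa^2T/2}$. The variable $B(T)-x$ has density $\varphi_T(x)e^{-yx/T-y^2/(2T)}$ at $y$. If $x/T\to k\in(0,1)$, dominated convergence gives
\[
E\min\{1,e^{B(T)-x}\}\sim\varphi_T(x)\Bigl(\frac1{1-k}+\frac1k\Bigr).
\]
By monotonicity in $x$, this implies first that $\tilde L/T\to\kappa$. It then implies that $\tilde L-\kappa T+\frac1{2\kappa}\log T$ has a finite limit. In the same way,
\[
e^{\alpha T}\tilde b^{\,a}\tilde A_T=e^{\alpha T}E\bigl[\min\{1,e^{B(T)-\tilde L}\}\max\{1,e^{a(B(T)-\tilde L)}\}\bigr]\to\frac{\frac1{1-\kappa}+\frac1{\kappa-a}}{\frac1{1-\kappa}+\frac1\kappa}=\frac1w .
\]
By \eqref{eq:Psi}, the share of capital in the fixed-term security is $e^{-\alpha T}\tilde b^{-a}/\tilde A_T$, which thus tends to $w$. By \eqref{eq:A}, \eqref{eq:masslim} and Lemma \ref{lem:front},
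\[
\tilde A_T/A_T\sim Ce^{a(\tilde L-L(T))}\sim C'T^{a/\kappa}.
\]
Since $a/(1-a)=1/|p|$, the claim follows.

\textit{(ii)} Let $\kappa<a$. We have $\tilde A_T\leq\EP[Z(T)^{1-a}]=e^{(a^2-a)T/2}$. By \eqref{eq:mass}, $\tilde A_T/A_T\leq1/P^a(\zeta=\infty)$. This is finite because $L(t)\leq\kappa t$ and $B$ has drift $a>\kappa$ under $P^a$.

Let $\kappa>1$. Jensen's inequality gives $\tilde A_T\leq q(T)^{1-a}$. By \eqref{eq:A},
\[
A_T\geq q(T)\,b(T)^{-a}=q(T)^{1-a}e^{-a\ell(T)},
\]
and $\ell$ is bounded.
\end{proof}

\end{document}
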